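# How Long Must a Follower Agnostic Leader Wait? Matching Bounds in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many adaptation steps the followers in a Stackelberg game must take before a follower agnostic leader can find an $\epsilon$-stationary point of its objective. We use the assumptions of Maheshwari, Cheng, Sastry, Ratliff and Mazumdar, with regularity constants normalized to one. The leader has $d$ variables and may restart the followers from any earlier profile. The followers halve their distance to equilibrium in $\kappa\ge4$ steps.

For small $\epsilon$, $d\gtrsim\epsilon^{-2}\log(\kappa/\epsilon)$ and polynomially large follower dimension, we prove that every randomized leader needs $\Omega(d\kappa\epsilon^{-2}\log(1/\epsilon))$ steps. This holds even if the leader sees all actions exactly and the followers use gradient play in a strongly monotone game. A deterministic leader matches the bound when $d$ is at most polynomial in $1/\epsilon$.

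The logarithm is governed by curvature. Suppose that equilibria are interior, and that the leader's cost and the followers' $\kappa$-step map have second derivatives bounded by $M\in[2,e^d]$. In the same high-dimensional regime, the optimal number of steps for a leader that sees only its own cost is $\Theta(d\kappa\epsilon^{-2}\log\min\{M,1/\epsilon\})$.

## 1 INTRODUCTION

A planner who sets tolls, prices or subsidies often learns their effect only by waiting for a population to adapt. Such problems are Stackelberg games:
$$\min_{x\in X}\ \tilde f(x):=f(x,S(x)),\qquad S(x):=\mathrm{SOL}(Y,G(x,\cdot)).\tag{SG}$$
Here $f$ is the leader's cost. The followers' equilibrium $S(x)$ solves the variational inequality with operator $G(x,\cdot)$ on their joint strategy set $Y$.

Maheshwari et al. [MCS+23] gave a *follower agnostic* method for (SG), which needs neither $G$ nor $Y$. It announces a strategy, lets the followers adapt for $K$ steps, and forms finite differences of the resulting costs. For followers that converge geometrically with time constant $\kappa$, their Corollary 2 reaches $\mathbb E\|\nabla\tilde f\|^2\le\epsilon^2$ with $\tilde O(d^2\epsilon^{-4})$ announcements and $K$ of order $\kappa\log(d/\epsilon)$.

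A leader need not wait in this way. It could overlap its experiments, extrapolate transients, or reuse old information. This raises the following question.

> *How many follower steps does follower agnostic learning require, and is the logarithmic inner loop part of that cost?*

We answer this question for $d\gtrsim\epsilon^{-2}\log(\kappa/\epsilon)$, with no restriction on the followers' dimension. The number of announcements can be reduced substantially. The factor $\kappa\log(1/\epsilon)$, however, cannot be removed by any algorithm under the assumptions of [MCS+23]. A bound $M$ on second derivatives (Assumption 4) reduces the logarithm to $\log M$ when $M<1/\epsilon$. The table gives the bounds, divided by $d\kappa\epsilon^{-2}$ and up to absolute constants.

| Instances | Leader observes | Lower bound | Upper bound |
|---|---|---|---|
| Assumptions of [MCS+23] | actions or cost | $\log(1/\epsilon)$ | $\log(d/\epsilon)$ |
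| Curvature $1/\epsilon\le M\le e^d$ | actions or cost | $\log(1/\epsilon)$ | $\log(1/\epsilon)$ |
| Curvature $2\le M\le1/\epsilon$ | cost | $\log M$ | $\log M$ |

The lower bounds (Theorem 2) are our main result. They involve no observation noise. The followers' deterministic transient hides the gradient, and a determinant inequality (Lemma 4) limits how fast any experiment can separate this transient from the equilibrium.

### 1.1 Related works

**Learning with black-box followers.** Zeroth-order leaders are also analyzed in [MEKT26, FP26], and model-free optimization of a stable plant in [HBH+22]. These works give upper bounds. With exact values of $\tilde f$, it is standard that $O(d\epsilon^{-2})$ values suffice [NS17], and Theorem 1(i) is a routine adaptation of that fact.

**Lower bounds for stationary points.** The closest lower bound is due to Xia and Yuan [XY26]. They show that randomized algorithms need $\Omega(d\epsilon^{-2})$ exact function values when $d\gtrsim\epsilon^{-2}\log(1/\epsilon)$; see also [PTJ26]. This corresponds to followers who equilibrate instantly, and our bound is larger by the factor $\kappa\log(1/\epsilon)$. Our hyper-objective uses the rotated chain and soft projection of Carmon et al. [CDHS20]. As in [XY26], each link of the chain is unlocked by finding a hidden direction in a second block of variables. Our contribution is the follower dynamics that hide these directions, together with their analysis.

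**Inner loops in bilevel optimization.** Given derivatives of the lower-level problem, warm starts remove the logarithm from the inner loop [JYL21]. Short loops are known to bias particular methods [SCHB19, JLLY22], whereas our bound covers all leaders. The first-order lower bounds of [CJZ26] let the smoothness of $\tilde f$ grow with $\kappa$. We hold it fixed, so $\kappa$ measures only the followers' slowness. Theorem 1(ii) combines the usual Neumann series for $\nabla\tilde f$ with the multilevel idea of computing expensive corrections rarely [Gil08].

**Linear dynamics.** Acceleration fails for general strongly monotone games [ASM+20]. Lower bounds for matrix-vector queries appear in [DEM26], and limits on the speed of system identification in [ZLW94]. Lemma 4 adapts the classical relation between Blaschke products and angles between shift-invariant subspaces [Nik86].

## 2 PROBLEM FORMULATION

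Let $X=\mathbb R^d$, let $Y\subset\mathbb R^{d'}$ be convex and compact, and let $f$ and $G$ be twice continuously differentiable. Vector norms are Euclidean, and derivatives carry operator norms. Given $x$, the followers update by
$$y^{(k+1)}=H_k(y^{(k)};x)\in Y.$$
We write $y^{(K)}(x;y)$ for the result of $K$ steps from $y$. An instance also specifies an initial profile $y_{\rm in}\in Y$.

The first two assumptions are those of [MCS+23] with unit constants, together with a normalization of the initial conditions.

**Assumption 1.**

1. Each $f(\cdot,y)$ is 1-Lipschitz, and each $f(x,\cdot)$ is 1-Lipschitz and 1-smooth.
2. The map $S$ is single-valued and 1-Lipschitz.
3. The function $\tilde f$ is twice continuously differentiable, 1-Lipschitz and 1-smooth.
4. We have $\tilde f(0)-\inf\tilde f\le1$ and $\|y_{\rm in}-S(0)\|\le1$.

**Assumption 2.** For all $K$ and $y$, the map $x\mapsto y^{(K)}(x;y)$ is 1-Lipschitz.

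**Assumption 3.** For a known integer $\kappa$, the map $\mathcal H(x,y):=y^{(\kappa)}(x;y)$ satisfies $\|\mathcal H(x,y)-S(x)\|\le\frac12\|y-S(x)\|$ on $X\times Y$.

**Remark 1.** Both convergence conditions in [MCS+23] imply Assumption 3. A rate $C\rho^K$ for the distance gives $\kappa=\lceil\log(2C)/\log(1/\rho)\rceil$. A rate $CK^{-\lambda}$ for the squared distance gives $\kappa=\lceil(4C)^{1/\lambda}\rceil$.

The next assumption is not made in [MCS+23], and we use it only where stated.

**Assumption 4 (curvature $M\ge2$).** Every $S(x)$ lies in the interior of $Y$. The maps $f$ and $\mathcal H$ are twice continuously differentiable on $X\times Y$, with second derivatives of norm at most $M$.

**Interaction.** In a *probe*, the leader announces $x$, chooses $K\ge1$, and selects a starting profile $y$. This profile is either $y_{\rm in}$ or one produced earlier, referred to by its position in the history. The followers run $H_0,\dots,H_{K-1}$, at a cost of $K$ *follower steps*. We allow restarts because the algorithm of [MCS+23] starts two probes from the same profile. There are two feedback models.

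- With *action feedback*, the leader sees $y^{(k)}(x;y)$ for $0\le k\le K$.
- With *cost feedback*, it sees only $f(x,y^{(k)}(x;y))$ for $0\le k\le K$.

In both models the leader knows $f$, may randomize, and has unlimited computation. The algorithm of [MCS+23] uses only cost feedback.

## 3 MOTIVATING EXAMPLE: A LINE OF IMITATORS

Slow followers do not automatically multiply the cost of learning. Let $r=1-1/\kappa$, and consider the simultaneous updates
$$y_0\leftarrow x,\qquad y_j\leftarrow ry_{j-1}\quad(1\le j\le m),\qquad w\leftarrow\langle\theta,y_m\rangle .$$
The leader's cost is $w$, and $\theta$ is an unknown unit vector. The gradient is $r^m\theta$, which has norm about $\epsilon$ when $m\approx\kappa\log(1/\epsilon)$. Each announcement then takes about $\kappa\log(1/\epsilon)$ steps to affect the cost.

Nevertheless, a leader who announces $e_1,\dots,e_d$ in consecutive steps reads the entire gradient within $d+m+1$ steps. Here the dimension and the waiting time add.

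To make them multiply, we will let the last follower respond to the whole line through random weights. The weights nearly cancel at equilibrium, so overlapping experiments mask one another. We will also use a fresh line for each of order $\epsilon^{-2}$ stages, so that profiles prepared in one stage are useless in the next.

## 4 ALGORITHM AND ANALYSIS

### 4.1 Algorithmic structure

**Gradient estimator.** The estimator is a sum of increments $\hat\Delta_0,\dots,\hat\Delta_L$. For $l\ge1$, increment $l$ records how the cost changes during the $l$-th block of $\kappa$ steps after a perturbation. Round $t$ measures the increments up to a depth $L_t$ and reuses the deeper ones.

**Algorithm 1.** The inputs are $\epsilon$, a radius $\delta\le1/2$, and depths $L_t\le L$ with $L_0=L$. Put $J=\lceil2\log_2(1/\delta)\rceil$, $x_0=0$ and $y_{-1}=y_{\rm in}$. For $t=0,1,\dots$:

1. Obtain $y_t$ by applying $\mathcal H(x_t,\cdot)$ to $y_{t-1}$ a total of $J$ times.
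2. For each $j\le d$, put $x'=x_t+\delta e_j$, $y^0=y_t$, and $y^l=\mathcal H(x',y^{l-1})$ for $1\le l\le L_t$. Overwrite
$$\hat\Delta_{0,j}=\frac{f(x',y^0)-f(x_t,y^0)}{\delta},\qquad \hat\Delta_{l,j}=\frac{f(x',y^l)-f(x',y^{l-1})}{\delta}\quad(1\le l\le L_t).$$
3. Set $\hat\nabla_t=\sum_{l=0}^L\hat\Delta_l$. If $\|\hat\nabla_t\|\le3\epsilon/4$, return $x_t$.
4. Otherwise set $x_{t+1}=x_t-\frac\epsilon2\hat\nabla_t/\|\hat\nabla_t\|$.

Round $t$ uses cost feedback and $\kappa(J+dL_t)$ follower steps.

### 4.2 Convergence to stationary points

**Theorem 1.** Let Assumptions 1–3 hold and let $0<\epsilon\le1/2$. With suitable inputs, Algorithm 1 returns $x$ with $\|\nabla\tilde f(x)\|\le\epsilon$ within the following numbers of follower steps:

(i) $O\big(d\kappa\epsilon^{-2}\log(d/\epsilon)\big)$ in general;

(ii) $O\big(\kappa\epsilon^{-2}[\,d\log\min\{M,1/\epsilon\}+\log(dM/\epsilon)\,]\big)$ if Assumption 4 also holds.

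In part (ii), deep increments vary slowly with $x$, so the leader rarely needs to wait for them. By Remark 1, part (i) also avoids the polynomially long inner loop of [MCS+23, Corollary 1]. The reason is that each new probe restarts the followers' step counter.

**Proof of Theorem 1.** By induction, $\|y_{t-1}-S(x_t)\|\le1$ and $\|y_t-S(x_t)\|\le\delta^2$. We will choose the inputs so that
$$\|\hat\nabla_t-\nabla\tilde f(x_t)\|\le\epsilon/4.\tag{1}$$
Then the returned point is $\epsilon$-stationary. Each move has directional derivative at most $-\epsilon/2$, so it lowers $\tilde f$ by at least $\epsilon^2/4-\epsilon^2/8$. Hence there are at most $8\epsilon^{-2}$ moves.

(i) Take $\delta=\epsilon/(12\sqrt d)$ and $L_t=L=J$. Coordinate $j$ of $\hat\nabla_t$ telescopes to $(f(x',y^J)-f(x_t,y_t))/\delta$. Both costs are within $\delta^2$ of the corresponding values of $\tilde f$. The error per coordinate is therefore at most $2\delta+\delta/2$. This gives (1) and the stated cost.

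(ii) Let $\ell$ be the least positive integer with $2^\ell\ge1100M\ell$, so that $\ell=O(\log M)$. Let $\mathrm{val}(t)$ be the exponent of 2 in $t$, with $\mathrm{val}(0)=\infty$. Take
$$L=\lceil\log_2(24/\epsilon)\rceil,\qquad L_t=\min\{L,\ \ell+2\,\mathrm{val}(t)\},\qquad \delta=\frac{\epsilon}{360M\sqrt d\,(L+1)}.$$
By Lemma 1 below, the increments beyond $L$ contribute at most $2^{1-L}\le\epsilon/12$. The measurement errors also sum to at most $\epsilon/12$.

It remains to bound the error from reuse. Increment $\ell+i\le L$ is refreshed whenever $2^{\lceil i/2\rceil}$ divides $t$. It was therefore last measured within distance $\epsilon2^{i/2}$ of $x_t$. By Lemma 1, reuse contributes at most
$$\sum_{i\ge1}8M(\ell+i)2^{-\ell-i}\,\epsilon2^{i/2}\le88M\ell2^{-\ell}\epsilon\le\epsilon/12.$$
This proves (1). Finally, $\sum_{t=1}^u\mathrm{val}(t)\le u$ for every $u$. Hence $\sum_tL_t\le L+8\epsilon^{-2}\min\{L,\ell+2\}$, which gives the stated cost. ∎

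The proof used the following lemma, proved in Appendix B.

**Lemma 1.** Under Assumptions 1–4 there are maps $\Delta_l:X\to\mathbb R^d$ with $\nabla\tilde f=\sum_{l\ge0}\Delta_l$ and the following properties. For $l\ge1$, the map $\Delta_l$ has norm at most $2^{1-l}$ and is $8Ml2^{-l}$-Lipschitz. If $\|y_t-S(x_t)\|\le\delta^2$, each increment measured in round $t$ satisfies $\|\hat\Delta_l-\Delta_l(x_t)\|\le30M\sqrt d\,\delta$.

## 5 LOWER BOUND AND ANALYSIS

### 5.1 Necessity of waiting

**Theorem 2.** There are absolute constants $c_0,C_0,\epsilon_0>0$ with the following property. Let
$$\kappa\ge4,\qquad0<\epsilon\le\epsilon_0,\qquad d\ge C_0\epsilon^{-2}\log(\kappa/\epsilon).\tag{2}$$
Fix a randomized leader in one of two settings:

(i) action feedback, with $M=1/\epsilon$;

(ii) cost feedback, with any $M\ge2$.

Then there is an instance satisfying Assumptions 1–4 on which, with probability at least $4/5$, every strategy $x$ announced during the first
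$$c_0\,d\kappa\epsilon^{-2}\log\min\{M,1/\epsilon\}$$
follower steps has $\|\nabla\tilde f(x)\|\ge2\epsilon$.

In this instance $d'$ is polynomial in $d$, $\kappa$ and $1/\epsilon$. Both $f$ and $G$ are affine in $y$, and $G(x,\cdot)$ is $(1/\kappa)$-strongly monotone and 2-Lipschitz. The followers use gradient play $H_k(y;x)=y-G(x,y)$, which is a $(1-1/\kappa)$-contraction.

In particular, the instances satisfy the exponential convergence condition of [MCS+23] with $C=1$ and $\rho=1-1/\kappa$.

Let $\mathcal N$ be the least budget of follower steps with which some leader outputs an $\epsilon$-stationary point with probability at least $1/2$ on every instance of a class. Announcing the output costs one extra step, so Theorems 1 and 2 give the following.

**Corollary 1.** Suppose that (2) holds and $d\le\epsilon^{-p}$ for a fixed $p$. Under Assumptions 1–3 and either type of feedback, $\mathcal N=\Theta_p(d\kappa\epsilon^{-2}\log(1/\epsilon))$.

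**Corollary 2.** Suppose that (2) holds and $2\le M\le e^d$. Under Assumptions 1–4 and cost feedback, $\mathcal N=\Theta(d\kappa\epsilon^{-2}\log\min\{M,1/\epsilon\})$. If $M\ge1/\epsilon$, the same holds under action feedback.

### 5.2 Structure of the hard instances

The construction has $T\ge4$ stages and a transient amplitude $\Lambda\in[2,\sqrt T]$, both chosen in Section 5.3. Let $\beta\le10^{-5}$ be the absolute constant fixed in the proof of Lemma 2. Put
$$n=\lfloor d/2\rfloor,\qquad b=\lfloor\kappa/2\rfloor,\qquad r=1-1/b,\qquad q=r^2,$$
$$v_*=\frac1{4000},\qquad\mu=\frac{\beta^2}{40},\qquad R=\frac{6\sqrt T}{\mu},\qquad N=\Big\lfloor\frac{v_*^2\,nb\log\Lambda}{2560}\Big\rfloor.$$
Let $m$ be the least integer with $q^{m-N}\le(1-q)^2$. Then $N\le m\le N+O(b\log b)$.

We will have $T\le\epsilon^{-2}$, so a large $C_0$ in (2) makes $n/(T\log(\kappa T))$ as large as we wish. Since $R^2=O(T)$ and $N\le n\kappa T$, we may assume
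$$N\ge1,\qquad n\ge80T,\qquad Ne^{-nv_*^2/8}\le\tfrac1{40},\qquad2T^2Ne^{-n/(4R^2)}\le\tfrac1{20}.\tag{3}$$

**Lines.** Let $\mathcal L=(\mathbb R^n)^{m+b}$ and $\mathcal K=(\mathbb R^n)^m$, with blocks indexed from 0. On any such space, $Z(p_0,p_1,\dots)=(0,p_0,p_1,\dots)$ is the shift that drops the last block, and $Z^*$ is its adjoint. Define maps $\mathbb R^n\to\mathcal L$ by
$$\iota\zeta=(\sqrt{1-r^2}\,\zeta,0,\dots,0),\qquad E_0\zeta=(I-rZ)^{-1}\iota\zeta=(\sqrt{1-r^2}\,r^j\zeta)_j.$$
Thus $E_0\zeta$ is the fixed point of $p\mapsto rZp+\iota\zeta$, and $\|E_0\|\le1$. A *history* is a sequence
$$p[0]=0,\qquad p[t]=rZp[\pi(t)]+\iota\phi[t],\qquad\pi(t)<t,\quad\phi[t]\in\mathbb R^n.\tag{4}$$
The parent index $\pi(t)$ accounts for restarts.

**Random weights.** Let $c_m=\sqrt{(1-q^2)/(1-q^{2m})}\le1$. Define a weighted moving average $W:\mathcal L\to\mathcal K$ by
$$(Wp)_j=\frac{c_mq^j}{b\sqrt{1-r^2}}\sum_{l=j}^{j+b-1}r^{-l}p_l.$$
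Then $E:=WE_0$ is the isometry $\zeta\mapsto(c_mq^j\zeta)_{j<m}$. Put $Q=I-EE^*$ and $D_\Lambda=EE^*+\Lambda Q$.

Draw independent $g_1,\dots,g_T\sim\mathsf N(0,I_{\mathcal K}/n)$, and set
$$\theta_i=E^*g_i,\qquad h_i=W^*D_\Lambda g_i.$$
Since $D_\Lambda E=E$, we have
$$\langle h_i,E_0\zeta\rangle=\langle\theta_i,\zeta\rangle.\tag{5}$$
The factor $\Lambda$ therefore amplifies the transient and leaves the equilibrium unchanged. Call the draw *good* if $\frac12\le\|\theta_i\|\le2$ and $\|h_i\|\le16\Lambda$ for all $i$.

**Hyper-objective.** Independently, draw a uniformly random orthonormal frame $U=(u_1,\dots,u_T)$ in $\mathbb R^{d-n}$. Let $\chi(z)=\sqrt{1+\|z\|^2}$ and $\sigma(z)=z/\chi(z)$. For $x=(s,z)\in\mathbb R^{d-n}\times\mathbb R^n$, write
$$\bar s=R\sigma(s/R),\qquad\xi=U^\top\bar s,\qquad\zeta=\sigma(z),\qquad v_i=\langle\theta_i,\zeta\rangle.$$
Fix a smooth nondecreasing $\Gamma$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Define
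$$a(t)=\int_0^t\Gamma(|t'|-1)\,dt',\qquad\gamma(t)=\Gamma(t/v_*-1),$$
$$\omega_i=\Gamma(3-|\xi_i|)\ \Gamma\Big(1-\sum_{j<i}\Gamma(5-|\xi_j|)^2\Big).$$
The function $\omega_i$ selects stage $i$. Finally, set
$$F_{\rm reg}=\mu R^2\chi(s/R)+\beta\chi(z),\qquad F_0=-\sum_ia(\xi_i)-\beta^2\sum_i\omega_i^2\gamma(v_i)\xi_i,$$
$$F=F_{\rm reg}+F_0-\beta\sum_i\omega_i^2v_i.$$
While $|\xi_i|\le1$, the value of $F$ reveals nothing further about $u_i$ unless $v_i>v_*$. To reach $v_i>v_*$, the leader must learn about $\theta_i$.

**A simulating oracle.** Let $\phi_i=\omega_i\zeta$ in setting (i), and $\phi_i=\omega_i^2\zeta$ in setting (ii). Query $t$ consists of a point $x_t$ and an index $\pi(t)<t$. For every $i$, the oracle extends a history $p^i$ by (4), with input $\phi_i(x_t)$. It returns
$$(\omega_i(x_t))_{i\le T},\qquad F_0(x_t),\qquad(\langle h_i,p^i[t]\rangle)_{i\le T}.\tag{6}$$

### 5.3 Proof of the lower bound

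For each setting we build a game whose hyper-objective is a rescaling of $F$. We check the assumptions and show that one oracle query simulates one follower step. The lemmas used are stated after the proof.

**Proof of Theorem 2.** Let $\nu>0$ be a small absolute constant. Below, $C$ denotes absolute constants independent of $\nu$. Put
$$T=\big\lfloor(\nu^2\beta^2/(8\epsilon))^2\big\rfloor,\qquad\eta=T^{-1/2},\qquad\alpha=\nu^2\eta^2,\qquad\Lambda=\min\{M,\sqrt T\}.$$
For small $\epsilon_0$ we have $T\ge4$ and $\log\Lambda\ge\frac12\log\min\{M,1/\epsilon\}$. In this proof, $F,F_0,F_{\rm reg},\omega_i$ and $\phi_i$ are evaluated at $x/\eta$.

In both games a profile is $y=(\bar y,w)$ with $w\in\mathbb R$. The initial profile is 0, and
$$f(x,y)=\alpha F_{\rm reg}+w.$$
This cost does not depend on the random draw. We specify a time-invariant update $H$ and put $G=y-H$. Each follower's component of $G$ will be the gradient of a strongly convex quadratic cost in that follower's own action. Thus $H$ is gradient play.

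When checking the assumptions, we suppose that the draw is good. We write $\Pi_K$ for the projection onto the first $K$ blocks.

*Step 1: the game for action feedback.* Let $\bar y=(\bar y^1,\dots,\bar y^T)\in\mathcal L^T$. Follower $j$ controls $\bar y_j=(\bar y^i_j)_{i\le T}$, and one more follower controls $w$. The simultaneous update is
$$\bar y^i\leftarrow rZ\bar y^i+\nu\eta\,\iota\phi_i,\qquad w\leftarrow rw+\tfrac1b\Phi(x,\bar y),$$
$$\Phi(x,\bar y)=\alpha F_0-\beta\nu\eta\sum_i\omega_i\langle h_i,\bar y^i\rangle.$$
Let $Y$ be given by $\|\bar y_j\|\le2\nu\eta\sqrt{1-r^2}\,r^j$ and $|w|\le1$. On $Y$ we have $\|\bar y\|\le2\nu\eta$. Lemma 2 and the bound $\|h_i\|\le16/\eta$ give
$$|\Phi|+\|D\Phi\|\le C\nu,\qquad\|D^2\Phi\|\le C\nu/\eta\qquad\text{on }X\times Y.$$
Take $\nu$ so small that the first bound is at most $1/2$. Since $\|(\phi_i)_i\|\le1$, the update maps $Y$ into itself. Its linear part in $y$ has norm at most $r+1/(2b)\le1-1/\kappa$. By (5), its fixed point is
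$$\bar y^i=\nu\eta E_0\phi_i,\qquad w=\alpha(F-F_{\rm reg}),$$
which is interior to $Y$.

After $K$ steps at a fixed $x$,
$$\bar y^{i,(K)}=(rZ)^K\bar y^{i,(0)}+\nu\eta\,\Pi_KE_0\phi_i,\qquad w^{(K)}=r^Kw^{(0)}+\sum_{l<K}\frac{r^{K-1-l}}b\,\Phi(x,\bar y^{(l)}).$$
The weights in the last sum add to at most 1. By the chain rule, the $K$-step map has $x$-derivative at most $C\nu$. Its second derivative in $(x,y^{(0)})$ is at most $C\nu/\eta$, which is at most $1/\epsilon$ for small $\nu$.

In any interaction, the profile produced by step $t$ is $(\nu\eta(p^i[t])_i,\,w[t])$, where
$$w[t]=rw[\pi(t)]+\frac\alpha b\Big(F_0-\beta\sum_i\omega_i\langle h_i,p^i[\pi(t)]\rangle\Big).\tag{7}$$
The leader knows $\zeta$, so the replies (6) determine this entire profile.

*Step 2: the game for cost feedback.* We compress the lines in order to reduce the curvature. Define $O_i:\mathcal L\to\mathbb R^{m+b}$ by
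$$(O_ip)_j=b^{-1/2}r^{j/2}\langle h_i,Z^jp\rangle.$$
Then $\|O_i\|\le\|h_i\|\le16\Lambda$ and $O_i(rZ)=\sqrt r\,Z^*O_i$. Let $\bar y\in\mathbb R^{m+b}$, with one follower per coordinate, and update by
$$\bar y\leftarrow\sqrt r\,Z^*\bar y+\alpha\sum_iO_i\iota\phi_i,\qquad w\leftarrow rw+\tfrac1b\big(\alpha F_0-\beta\sqrt b\,\bar y_0\big).$$
By convexity of the square, the linear part sends $(\bar y,w)$ to a vector of squared norm at most
$$r(\|\bar y\|^2-\bar y_0^2)+rw^2+\beta^2\bar y_0^2\le r\|(\bar y,w)\|^2.$$
Hence the update contracts by $\sqrt r\le1-1/\kappa$.

The update is triangular and its inputs are bounded uniformly in $x$. Choosing half-widths successively for $\bar y_{m+b-1},\dots,\bar y_0,w$ gives a box $Y$, centered at 0, that is mapped into its own interior. The fixed point is therefore interior. By (5), it is
$$\bar y=\alpha\sum_iO_iE_0\phi_i,\qquad w=\alpha(F-F_{\rm reg}).$$

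The $K$-step map is a fixed linear function of $y^{(0)}$ plus the response from 0. The $\bar y$-part of this response is $\alpha\sum_iO_i\Pi_KE_0\phi_i$. Its $w$-part is a combination, with nonnegative weights adding to at most 1, of the functions
$$\alpha F_0-\alpha\beta\sum_i\langle h_i,\Pi_lE_0\phi_i\rangle,\qquad l<K.$$
By Lemma 2, the $K$-step map has $x$-derivative at most $C\nu^2\eta(\sqrt T+\Lambda)\le2C\nu^2$. Its second derivative is at most $C\nu^2\Lambda$, which is at most $M$ for small $\nu$.

In any interaction, $\bar y[t]=\alpha\sum_iO_ip^i[t]$. Hence $w[t]$ obeys (7) with the factors $\omega_i$ deleted. The replies (6) therefore determine all cost feedback.

*Step 3: the remaining assumptions.* In both games the contraction property gives Assumption 3, because $(1-1/\kappa)^\kappa\le1/2$. It also makes $G(x,\cdot)$ $(1/\kappa)$-strongly monotone and 2-Lipschitz. The fixed point is thus the unique solution $S(x)$, and
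$$\tilde f(x)=\alpha F(x/\eta).$$
As a limit of $K$-step maps, $S$ is $C\nu$-Lipschitz. The formulas for the fixed point give $\|S(0)\|\le C\nu$. By Lemma 2, the gap of $\tilde f$ and the first two derivatives of $\tilde f$ and $\alpha F_{\rm reg}$ are at most $C\nu^2$. Assumptions 1–4 therefore hold for a sufficiently small absolute $\nu$.

*Step 4: conclusion.* The simulations turn the leader into an algorithm for the oracle (6), with one query per follower step. We define this algorithm arbitrarily on transcripts that no good draw produces.

By Lemmas 3 and 6, with probability at least $4/5$ the draw is good and the first $\lfloor TN/2\rfloor$ queries all have $|\xi_T|\le1$. Hence there is a fixed good draw for which the second event has probability at least $4/5$ over the leader's coins. On this event, Lemma 2 shows that each announced strategy has
$$\|\nabla\tilde f\|\ge\nu^2\eta\beta^2/4\ge2\epsilon.$$
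Finally, $\lfloor TN/2\rfloor=\Omega(d\kappa\epsilon^{-2}\log\min\{M,1/\epsilon\})$. ∎

The lemmas behind this proof follow. Their proofs are in Appendix B.

**Lemma 2.** Suppose the draw is good.

1. The functions $\omega_i$ have pairwise disjoint supports. The first two derivatives of $\omega_i$ and $\phi_i$ are bounded by an absolute constant $C$.
2. Each of $F$, $F_0$ and $F_{\rm reg}$ has gradient at most $C\sqrt T$ and Hessian at most $C$. Moreover, $|F_0|\le CT$ and $F(0)-\inf F\le CT$.
3. If $|\xi_i|<5$ for some $i$, then $\|\nabla F\|\ge\beta^2/4$.

**Lemma 3.** The draw is good with probability at least $19/20$.

The next lemma is the source of the factor $\kappa\log\Lambda$.

**Lemma 4.** For a history (4), let $V=\mathrm{span}(Wp[1],\dots,Wp[N])$. Let $\tau_1,\dots,\tau_{\dim V}\in[0,1]$ be the eigenvalues of the quadratic form $\psi\mapsto\|Q\psi\|^2$ on $V$. Then $\prod_l\tau_l\ge q^{4N}$, and consequently
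$$\sum_l\log(1/\tau_l)\le16N/b.$$

A small $\tau_l$ corresponds to a combination of measurements in which the transient nearly cancels. Each follower step supplies only $O(1/\kappa)$ to the sum above. A useful measurement of $\theta_i$ consumes order $\log\Lambda$ of it, and order $n$ such measurements are needed. The next lemma makes this precise.

**Lemma 5.** Fix $i$. For $t=1,\dots,N$, suppose a procedure chooses $\pi(t)$ and $\phi[t]$ in (4), together with a vector $\zeta[t]$ of norm at most 1. Suppose these choices are functions of $\langle h_i,p[1]\rangle,\dots,\langle h_i,p[t-1]\rangle$. Then
$$\mathbb P\Big(\max_{t\le N}\langle\theta_i,\zeta[t]\rangle>v_*\Big)\le\frac1{20}.$$

**Lemma 6.** For every randomized algorithm using the oracle (6), with probability at least $17/20$ each of the first $\lfloor TN/2\rfloor$ queries satisfies $|\xi_T|\le1$.

## 6 CONCLUSIONS

For $\epsilon^{-2}\log(\kappa/\epsilon)\lesssim d\le\mathrm{poly}(1/\epsilon)$, follower agnostic learning under the normalized assumptions of [MCS+23] takes $\Theta(d\kappa\epsilon^{-2}\log(1/\epsilon))$ follower steps. Their guarantee can thus be improved by a factor of $d\epsilon^{-2}$, up to logarithms, and no further. Their inner loop already has the right order, and it can be shortened on average when the curvature is small.

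Several cases remain open. Our games have many followers and a nonsymmetric Jacobian, so the lower bound does not cover small populations or potential games such as routing. We do not know whether action feedback helps when $M$ is much smaller than $1/\epsilon$. Without Assumption 4, a gap between $\log(1/\epsilon)$ and $\log(d/\epsilon)$ remains for superpolynomial $d$.

## A Technical Results

**Adaptive Gaussian measurements.** Let $g\sim\mathsf N(0,I/n)$, and let each $\psi_t$ be a measurable function of $\langle g,\psi_1\rangle,\dots,\langle g,\psi_{t-1}\rangle$. Let $P_t$ project onto $\mathrm{span}(\psi_1,\dots,\psi_t)$. Given the first $t$ measurements, $g$ has law $\mathsf N(P_tg,(I-P_t)/n)$.

This standard fact follows by induction. Given the past, the new measurement reveals exactly the component of $(I-P_{t-1})g$ along the fixed vector $(I-P_{t-1})\psi_t$. Orthogonal components of an isotropic Gaussian are independent.

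**Spherical caps** [Bal97, Lemma 2.2]. If $u$ is uniform on the unit sphere of $\mathbb R^k$ and $\|e\|\le1$, then $\mathbb P(|\langle u,e\rangle|>t)\le2e^{-kt^2/2}$.

## B Proofs of the Lemmas

### B.1 Proof of Lemma 1

Evaluate $A=D_y\mathcal H$, $B=D_x\mathcal H$, $\nabla_xf$ and $\nabla_yf$ at $(x,S(x))$. Assumption 3 gives $\mathcal H(x,S(x))=S(x)$. Since $S(x)$ is interior, it also gives $\|A\|\le1/2$. Assumptions 1 and 2 give $\|B\|\le1$ and $\|\nabla_yf\|\le1$. By Assumption 4, each of $A$, $B$ and $\nabla_yf$ is $2M$-Lipschitz in $x$.

The implicit function theorem gives $DS=(I-A)^{-1}B$. We may therefore take
$$\Delta_0=\nabla_xf,\qquad\Delta_l=B^\top(A^\top)^{l-1}\nabla_yf\quad(l\ge1).$$
Then $\|\Delta_l\|\le2^{1-l}$. Varying one factor at a time bounds the Lipschitz constant by
$$2M\big(2\cdot2^{1-l}+(l-1)2^{2-l}\big)=8Ml2^{-l}.$$

Now let $x=x_t$ and $x'=x+\delta e_j$. Assumption 3 gives $\|y^l-S(x')\|\le2\delta$, so $\|y^l-S(x)\|\le3\delta$. The first-order Taylor expansions of $\mathcal H$ and $f$ about $(x,S(x))$ thus have remainder at most $5M\delta^2$ at $(x',y^l)$. Since $\|A\|\le1/2$, induction yields
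$$\Big\|y^l-S(x)-\delta\sum_{i<l}A^iBe_j\Big\|\le10M\delta^2.$$
It follows that
$$\Big|f(x',y^l)-\tilde f(x)-\delta\sum_{i\le l}\Delta_{i,j}(x)\Big|\le15M\delta^2.$$
Also $|f(x,y^0)-\tilde f(x)|\le\delta^2$. Taking differences gives $|\hat\Delta_{l,j}-\Delta_{l,j}(x)|\le30M\delta$ for every $j$. ∎

### B.2 Proof of Lemma 2

*Part 1.* The support of $\omega_i$ lies in the closed set where $|\xi_i|\le3$ and $|\xi_j|\ge4$ for all $j<i$. These sets are pairwise disjoint.

Let $\Sigma=\sum_{j<i}\Gamma(5-|\xi_j|)^2$. As a function of $\xi$, it has gradient at most $C\sqrt\Sigma$ and a bounded diagonal Hessian. Since $\Gamma(1-\Sigma)$ vanishes for $\Sigma\ge1$, the first two derivatives of $\omega_i$ in $\xi$ are bounded independently of $T$. The map $s\mapsto\xi$ has first derivative at most 1 and second derivative at most $C/R$. The first two derivatives of $\sigma$ are bounded. Part 1 follows.

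*Part 2.* Write $F=F_{\rm reg}+\Psi(\xi,\zeta)$, where
$$\Psi=-\sum_ia(\xi_i)-\beta\,\Xi,\qquad\Xi=\sum_i\omega_i^2\big(v_i+\beta\gamma(v_i)\xi_i\big).$$
Near any point at most one term of $\Xi$ is nonzero, and $|\xi_i|\le3$ on its support. So $\Xi$ and its first two derivatives are bounded by an absolute constant $C_\Xi$, uniformly over $\beta\le1$ and $\|\zeta\|\le1$. We now fix $\beta\in(0,10^{-5}]$ with
$$\beta C_\Xi\le\tfrac12,\qquad2\beta\sup\gamma'\le\tfrac12.$$
Since $0\le a'\le1$ and $\|\xi\|\le R$,
$$|\Psi|\le\sqrt T\,R+\tfrac12\le CT,\qquad\|\nabla\Psi\|\le2\sqrt T,\qquad\|\nabla^2\Psi\|\le C.$$
The same bounds hold for $F_0$ as a function of $(\xi,\zeta)$, up to constants. Composing with $(s,z)\mapsto(\xi,\zeta)$ adds at most $C\sqrt T/R+C$ to the Hessian, which is bounded. Finally, $F_{\rm reg}$ is minimized at 0, has gradient $(\mu\bar s,\beta\zeta)$, and has a bounded Hessian. Part 2 follows.

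*Part 3.* Suppose that $\|\nabla F\|<\beta^2/4$, and let $i$ be the first index with $|\xi_i|<5$. We first show that
$$\partial_{\xi_i}\Psi\le-\beta^2.\tag{8}$$
If $|\xi_i|\ge2$, then $a'(\xi_i)=1$, so $\partial_{\xi_i}\Psi\le-1/2$.

Suppose instead that $|\xi_i|<2$. Then $\omega_i=1$, this persists under small changes of $\xi_i$, and all other $\omega_j$ vanish nearby. With $\varrho=\sqrt{1-\|\zeta\|^2}$ we have $D\sigma(z)=\varrho(I-\zeta\zeta^\top)$. Hence
$$\beta^{-1}\nabla_zF=\zeta-\varpi\varrho(I-\zeta\zeta^\top)\theta_i,\qquad\varpi=1+\beta\gamma'(v_i)\xi_i\in[\tfrac12,\tfrac32].$$
The left side has norm at most $10^{-5}$, so $\|\zeta\|\le3\varrho+10^{-5}$. Together with $\|\zeta\|+\varrho\ge1$, this gives $\varrho\ge1/5$.

Take the inner product with $\theta_i$ and use $\|\theta_i\|^2-v_i^2\ge\varrho^2/4$. We obtain
$$v_i\ge\varrho^3/8-2\cdot10^{-5}\ge2v_*.$$
Thus $\gamma(v_i)=1$ and $\partial_{\xi_i}\Psi=-a'(\xi_i)-\beta^2$. This proves (8).

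Next, with $\varrho'=\sqrt{1-\|\bar s\|^2/R^2}$,
$$\nabla_sF=\mu\bar s+\varrho'\big(I-\bar s\bar s^\top/R^2\big)U\nabla_\xi\Psi.$$
This implies $\mu\|\bar s\|\le3\sqrt T$. Hence $\|\bar s\|\le R/2$ and $\varrho'\ge1/2$. By (8),
$$\langle u_i,\nabla_sF\rangle\le5\mu-\frac{\beta^2}2+\frac{5\sqrt T}R\le6\mu-\frac{\beta^2}2<-\frac{\beta^2}4,$$
which is a contradiction. ∎

### B.3 Proof of Lemma 3

Since $b\ge2$, we have $r^{-b}\le4$, $q\ge1/4$ and $b(1-r^2)\ge1$. The choice of $m$ gives $q^{2m}\le(3/4)^4<1/2$, so $c_m^2\le4(1-r^2)$. Therefore
$$\frac{\|W\|_F^2}n\le\sum_{j\ge0}\frac{c_m^2r^{4j}}{b^2(1-r^2)}\cdot16b\,r^{-2j}=\frac{16c_m^2}{b(1-r^2)^2}\le64.$$

The covariance of $h_i$ is $W^*D_\Lambda^2W/n$, so its trace is at most $64\Lambda^2$. It is a Kronecker product with $I_n$, so its norm is at most $64\Lambda^2/n$. Thus $\mathrm{Var}\|h_i\|^2\le2(64\Lambda^2)^2/n$, and Chebyshev's inequality gives $\mathbb P(\|h_i\|>16\Lambda)\le2/(9n)$.

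Likewise, $\|\theta_i\|^2$ has mean 1 and variance $2/n$. Hence $\mathbb P(\|\theta_i\|\notin[1/2,2])\le32/(9n)$. By (3), the total failure probability is at most $4T/n\le1/20$. ∎

### B.4 Proof of Lemma 4

*The space $V$ is invariant under $Z^*$.* The vector $p[t]$ is supported on the first $t\le m$ blocks, and (4) gives $Z^*p[t]=rp[\pi(t)]$. For $p$ supported on the first $m$ blocks, the definition of $W$ gives $Z^*Wp=rWZ^*p$. Hence $Z^*Wp[t]=qWp[\pi(t)]\in V$.

*A Blaschke factor.* On $\mathcal K$ define
$$\mathcal B=(qI-Z^*)(I-qZ^*)^{-1}.$$
This operator is a contraction, because for every $\psi$,
$$\|(I-qZ^*)\psi\|^2-\|(qI-Z^*)\psi\|^2=(1-q^2)\big(\|\psi\|^2-\|Z^*\psi\|^2\big)\ge0.$$
As $Z^*$ is nilpotent, $\mathcal B$ is a polynomial in $Z^*$ with constant term $q$. It therefore preserves $V$, and $\det(\mathcal B|_V)=q^{\dim V}$. All singular values of $\mathcal B|_V$ are at most 1, so each is at least $q^N$. That is,
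$$\|\mathcal B\psi\|\ge q^N\|\psi\|\qquad(\psi\in V).$$

The vector $(qI-Z^*)E\zeta$ vanishes except in its last block, which equals $c_mq^m\zeta$. The two factors of $\mathcal B$ commute, so
$$\|\mathcal BE\|\le\frac{q^m}{1-q}\le(1-q)q^N.$$

*Comparison of determinants.* For $\psi\in V$, write $\psi=Q\psi+EE^*\psi$. Then
$$\|\mathcal B\psi\|\le\|Q\psi\|+(1-q)q^N\|\psi\|\le\|Q\psi\|+(1-q)\|\mathcal B\psi\|.$$
Thus $\|Q\psi\|^2\ge q^2\|\mathcal B\psi\|^2$ on $V$. Taking determinants of these quadratic forms gives
$$\prod_l\tau_l\ge q^{4\dim V}\ge q^{4N}.$$
The second claim follows from $\log(1/q)\le2/(b-1)\le4/b$. ∎

### B.5 Proof of Lemma 5

We drop the index $i$. Measurement $t$ equals $\langle g,D_\Lambda Wp[t]\rangle$. Let $P_t$ project onto the span of the first $t$ vectors $D_\Lambda Wp[\cdot]$. By Appendix A, the posterior mean of $\theta$ is $\hat\theta_t=E^*P_tg$, and
$$\mathbb E\|\hat\theta_N\|^2=\mathbb E\|\theta\|^2-\mathbb E\|\theta-\hat\theta_N\|^2=\frac1n\,\mathbb E\,\mathrm{tr}(E^*P_NE).$$

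Let $(\psi_l)$ be an orthonormal basis of $V$ that diagonalizes the form in Lemma 4. The vectors $D_\Lambda\psi_l$ are orthogonal and span the range of $P_N$. They satisfy
$$\|D_\Lambda\psi_l\|^2=1-\tau_l+\Lambda^2\tau_l,\qquad\|E^*D_\Lambda\psi_l\|^2=1-\tau_l.$$
For every $\tau\in(0,1]$,
$$\frac{1-\tau}{1-\tau+\Lambda^2\tau}\le\frac{\log(1/\tau)}{\log\Lambda}.$$
Indeed, if $\tau\le1/\Lambda$, the right side is at least 1. Otherwise the left side is at most $(1-\tau)/\Lambda\le\log(1/\tau)/\Lambda$.

Lemma 4 now gives, for every realized history,
$$\mathrm{tr}(E^*P_NE)=\sum_l\frac{1-\tau_l}{1-\tau_l+\Lambda^2\tau_l}\le\frac{16N}{b\log\Lambda}.$$
The sequence $\|\hat\theta_t\|^2$ is a submartingale. By Doob's maximal inequality and the choice of $N$,
$$\mathbb P\Big(\max_{t\le N}\|\hat\theta_t\|\ge\frac{v_*}2\Big)\le\frac{64N}{v_*^2\,nb\log\Lambda}\le\frac1{40}.$$

Given the first $t-1$ measurements, $\langle\theta-\hat\theta_{t-1},\zeta[t]\rangle$ is a centered Gaussian with variance at most $1/n$. It exceeds $v_*/2$ with probability at most $e^{-nv_*^2/8}$. By (3), a union bound over $t\le N$ adds at most $1/40$. ∎

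### B.6 Proof of Lemma 6

Fix the algorithm's coins. If it stops, let it continue with the query $x=0$, $\pi=0$.

*An ideal run.* We define a run with $T$ consecutive stages. In stage $i$, the oracle evaluates every $\omega_j$ and $a(\xi_j)$ with $\xi$ replaced by $(\xi_1,\dots,\xi_{i-1},0,\dots,0)$. This applies also to the $\omega_j$ inside $\phi_j$. The explicit factors $\xi_j$ in the second sum of $F_0$ are left unchanged. Stage $i$ ends after its first query with $v_i>v_*$, or after $N$ queries, whichever comes first.

In stage $i$ we have $\omega_j=0$ for all $j>i$, so the histories $p^j$ with $j>i$ are still zero. The replies depend only on $g_1,\dots,g_i$ and $u_1,\dots,u_i$. The vector $u_i$ enters only through $\gamma(v_i)\xi_i$, which vanishes before the last query of the stage. Consequently, all queries of stage $i$ are functions of $g_1,\dots,g_i$ and $u_1,\dots,u_{i-1}$.

*The ideal run agrees with the true run.* Condition on the variables just listed. Each $u_j$ with $j\ge i$ is then uniform on the unit sphere of a subspace of dimension at least $n/2$. Since $\|\bar s\|\le R$, Appendix A shows that a given query of stage $i$ has $|\xi_j|>1$ with probability at most $2e^{-n/(4R^2)}$.

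There are at most $T^2N$ choices of stage, query and index $j$. By (3), with probability at least $19/20$ every query of every stage $i$ satisfies $|\xi_j|\le1$ for all $j\ge i$.

The functions $a$, $\Gamma(3-|\cdot|)$ and $\Gamma(5-|\cdot|)$ are constant on $[-1,1]$. On the event above, induction over the queries therefore shows that the two runs coincide through the end of stage $T$. All of these queries have $|\xi_T|\le1$.

*Most stages are long.* Fix $i$, and condition on $U$ and on all $g_j$ with $j\ne i$. This determines the ideal run before stage $i$ and leaves the law of $g_i$ unchanged.

Consider the variant of stage $i$ that deletes the term containing $\gamma(v_i)$ and always lasts $N$ queries. Its replies depend on $g_i$ only through the numbers $\langle h_i,p^i[t]\rangle$. All vectors $p^i[t]$ from earlier stages are zero. After renumbering, those of stage $i$ therefore form a history (4), and Lemma 5 applies.

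The variant makes the same queries as the ideal run, up to and including the last query of stage $i$. Hence stage $i$ has fewer than $N$ queries with probability at most $1/20$.

By Markov's inequality, with probability at least $9/10$ fewer than $T/2$ stages are this short. In that case the ideal run has more than $TN/2$ queries. Intersecting with the event of probability $19/20$ above proves the lemma. ∎
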